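# Adaptive minimax estimation of the derivatives of a function in a convolution regression model with unknown random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function supported on a known interval is convolved with a known square integrable kernel and observed with noise at random points of the line. We construct a wavelet estimator that uses neither the design density nor any smoothness index, given a bound on the noise variance and on the $\mathbb L^2$ norm of the function. The Fourier transform of the kernel needs a polynomial lower bound on a thick set only, so it may have zeros. For compactly supported or regular kernels, the design density only has to be bounded below on a large enough interval. We bound the risk of the derivatives of the estimator on the Besov balls with $s>(1/p-1/2)_+$, within the regularity of the wavelet basis. These rates are exactly minimax for Gaussian noise, if the design density is bounded and the Fourier transform obeys the matching upper bound. For kernels satisfying a weaker tail condition and densities with a polynomial lower bound, the degree of ill-posedness increases by an explicit amount, which is unavoidable for some kernels.

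**AMS 2000 subject classifications:** 62G07, 62G20.

**Keywords and phrases:** Inverse regression, Unknown design, Derivative estimation, Wavelets, Minimax rates, Median of means.

## 1. Introduction

We observe $n$ i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ such that

$$Y_i=(f\star g)(X_i)+\xi_i,\qquad (f\star g)(x)=\int_a^b f(y)g(x-y)\,dy. \tag{1.1}$$

The function $f:[a,b]\to\mathbb R$ is unknown, the kernel $g:\mathbb R\to\mathbb R$ is known, $X_1$ has a density $h$ on $\mathbb R$, and $\xi_1$ is a centered noise with finite variance. The problem is to estimate $f^{(m)}$, $m\ge0$, under the mean integrated squared error (MISE).

Chesneau and Kachour (2014) studied this problem for an integrable kernel with $|\mathcal Fg(\omega)|\ge c_1(1+\omega^2)^{-\delta/2}$ for all $\omega$, where $\delta>1$. When $h$ is known, their Theorem 3.2 gives the adaptive rate

$$(\ln n/n)^{2s/(2s+2m+2\delta+1)} \tag{1.2}$$

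for $f^{(m)}$ in a ball of $B^s_{p,r}$, with $p\ge2$ or $s>(2m+2\delta+1)/p$. When $h$ is unknown, their Theorem 3.3 concerns a non-adaptive estimator, and the exponent of the rate is multiplied by the exponent with which $h$ can be estimated. Both results assume $\inf_{\mathbb R}h>0$, which no probability density satisfies. One repair is to take $g$ compactly supported. To our recollection the 2015 revision of their paper does this; we have not re-examined it and quote the 2014 version throughout.

Several related models are well understood. Johnstone and Paul (2014) attain the exact Besov rates adaptively in a Gaussian sequence model. For periodic deconvolution with an irregular design, see Pensky (2013) and Benhaddou (2026). The latter obtains the rates up to logarithmic factors for known design densities, Gaussian errors and non-vanishing Fourier coefficients. Blanchard and Mücke (2018) and Rastogi *et al.* (2026) allow an unknown design in abstract inverse problems, under Bernstein-type noise and source conditions tied to the design. On the line, Hildebrandt *et al.* (2013) observed that the rate of a kernel estimator is sensitive to the design density. Zeros of $\mathcal Fg$ are treated for density deconvolution by Meister (2008) and Belomestny and Goldenshluger (2021). For the periodic boxcar they make the rate depend on Diophantine properties of the width (Johnstone and Raimondo (2004)).

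The first part of this paper deals with an unknown $h$ and a square integrable $g$. One estimator serves for all $m$, and its tuning requires only a bound on the noise variance and on $\|f\|$. Suppose that $g$ is compactly supported or regular, in the sense of Subsection 3.1, and that $h$ is bounded below on a large enough interval. Then, within the regularity of the wavelet basis, we improve (1.2) as follows.

- The logarithm is removed, although $h$ is unknown and has no smoothness.
- All $s>(1/p-1/2)_+$ are covered, including the sparse and critical zones, and $f$ satisfies no boundary condition.
- The lower bound on $|\mathcal Fg|$ is needed on a thick set only. This admits every nonzero compactly supported piecewise polynomial kernel.

We also treat kernels with rough tails. If the derivatives of $\mathcal Fg$ up to order $\beta$ are $O(|\omega|^{-\eta})$ with $0\le\eta<\delta$, and $h(x)\ge c(1+|x|)^{-\gamma}$, the same bounds hold with $\delta$ replaced by

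$$\delta+\frac{\gamma(\delta-\eta)}{2\beta}.$$

The second part deals with a known $h$. It extends the upper bounds to kernels that are merely integrable, for bounded $f$, and it proves lower bounds for Gaussian noise. These match the upper bounds when $h$ is bounded and $|\mathcal Fg|$ has the matching upper bound. They also show that the increase of $\delta$ above cannot be reduced. In particular, (1.2) becomes false if $\inf_{\mathbb R}h>0$ is simply weakened to $h>0$.

Section 2 fixes the notation and builds the confidence intervals on which the method rests. Section 3 contains the results and Section 4 the proofs. The classical results that we use are recalled in the Appendix.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L^2([a,b])$, whose elements are extended by zero to $\mathbb R$. We set $\langle x\rangle=(1+x^2)^{1/2}$, $\mathcal Fu(\omega)=\int u(y)e^{-\mathrm i\omega y}dy$ and

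$$\|u\|_h^2=\int_{\mathbb R}|u|^2h,\qquad \|u\|_{(\tau)}^2=\frac1{2\pi}\int_{\mathbb R}\langle\omega\rangle^{2\tau}|\mathcal Fu(\omega)|^2d\omega,\quad\tau\in\mathbb R.$$

Thus $\|\cdot\|_{(\tau)}$ is the norm of $H^\tau(\mathbb R)$.

### 2.1. Wavelet basis

We use the orthonormal wavelet basis of $\mathbb L^2([a,b])$ of Cohen *et al.* (1993), written $\{\psi_{j,k}:j\ge0,\ k\in\Lambda_j\}$. Level $0$ consists of the scaling functions, and $\operatorname{Card}\Lambda_j\le C2^j$. Let $W_j$ be the span of level $j$. For $u\in\mathbb L^2([a,b])$, let $u_j$ be its projection on $W_j$ and $\theta_j(u)=(\langle u,\psi_{j,k}\rangle)_{k\in\Lambda_j}$.

### 2.2. Besov balls

The space $B^\tau_{p,r}$ consists of the restrictions to $(a,b)$ of the elements of $B^\tau_{p,r}(\mathbb R)$. Fix an integer $N\ge1$. We take wavelets of sufficiently high order that, for $0<\tau<N$ and $p,r\in[1,\infty]$,

$$\|u\|_{B^\tau_{p,r}}\asymp\Big\|\big(2^{j(\tau+1/2-1/p)}\|\theta_j(u)\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^r}; \tag{2.1}$$

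see Giné and Nickl (2016, Section 4.3). The case $p=r=2$ has two consequences. For $0\le m<N$,

$$\|u^{(m)}\|^2\le C\sum_{j\ge0}2^{2jm}\|u_j\|^2. \tag{2.2}$$

Also, for $0<\kappa<N$, each $v\in W_j$ has an extension $\tilde v$ to $\mathbb R$ with $\|\tilde v\|_{(\kappa)}\le C2^{j\kappa}\|v\|$. Since $\langle u,v\rangle=\int_{\mathbb R}u\tilde v$, this gives

$$|\langle u,v\rangle|\le C2^{j\kappa}\|v\|\,\|u\|_{(-\kappa)},\qquad u\in\mathbb L^2([a,b]),\ v\in W_j. \tag{2.3}$$

Given $A,M>0$, an integer $m\ge0$, $p,r\in[1,\infty]$ and $s>(1/p-1/2)_+$, we consider the class

$$\mathcal B=\{f:\ \|f\|^2\le A,\ \|f^{(m)}\|_{B^s_{p,r}}\le M\},$$

derivatives being taken in the weak sense on $(a,b)$. It is a bounded subset of $B^{s+m}_{p,r}$. We put $s_*=s-(1/p-1/2)_+$.

### 2.3. Wavelet estimation

We estimate $\langle f,v\rangle$ without dividing by $h$ or by $\mathcal Fg$. Let $g\in\mathbb L^2(\mathbb R)$ and $q_x=g(x-\cdot)\mathbf 1_{[a,b]}$, so that $(f\star g)(x)=\langle f,q_x\rangle$. For a block $B\subset\{1,\dots,n\}$, define on $\mathbb L^2([a,b])$ the operator

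$$G_B=\Big(\mathrm{Id}+\sum_{i\in B}\langle\cdot,q_{X_i}\rangle q_{X_i}\Big)^{-1},$$

and set

$$\ell_B(v)=\sum_{i\in B}Y_i\langle q_{X_i},G_Bv\rangle,\qquad w_B(v)^2=A\langle v,G_Bv\rangle. \tag{2.4}$$

Both are computed by solving a linear system of size $|B|$. The statistic $\ell_B(v)$ is a ridge estimator of $\langle f,v\rangle$. Its analysis by comparison with the weights given by a Riesz representer is an idea from minimax linear estimation; see Hirshberg *et al.* (2019).

Let $J=\lceil\log_2n\rceil$ and $T=10NJ$, and suppose that $\lfloor n/2\rfloor\ge2T+1$. Split the sample into two disjoint parts of size $\lfloor n/2\rfloor$. For $t\in\{2,\dots,T\}$, take in each part $2t+1$ disjoint blocks of size $\lfloor\lfloor n/2\rfloor/(2t+1)\rfloor$. Following the median-of-means principle (see Lugosi and Mendelson (2019)), we set

$$I_{1,t}(v)=\Big[\operatorname*{med}_B\big(\ell_B(v)-10w_B(v)\big),\ \operatorname*{med}_B\big(\ell_B(v)+10w_B(v)\big)\Big], \tag{2.5}$$

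where $B$ runs over the $2t+1$ blocks of the first part. The interval $I_{2,t}(v)$ is defined likewise from the second part.

## 3. Rates of convergence

### 3.1. Assumptions

**(H1)** We have $\mathbb E(\xi_1|X_1)=0$ and $\mathbb E(\xi_1^2|X_1)\le A$. The constant $A$, which also appears in $\mathcal B$, is known.

**(H2)** There exist $\delta>1/2$ and $c_1,L,\epsilon_0>0$ such that the set

$$E=\{\omega:|\mathcal Fg(\omega)|\ge c_1\langle\omega\rangle^{-\delta}\}$$

is thick: $E\cap[x,x+L]$ has Lebesgue measure at least $\epsilon_0$ for every $x\in\mathbb R$.

The last assumption may involve the following tail condition, with an integer $\beta\ge1$ and $\eta\in[0,\delta]$:

$$\mathcal Fg\in\mathcal C^\beta,\qquad |(\mathcal Fg)^{(l)}(\omega)|\le C_2\langle\omega\rangle^{-\eta},\quad l=0,\dots,\beta. \tag{3.1}$$

We call $g$ *regular* if (3.1) holds with $\eta=\delta$.

**(H3)** For some $c_2>0$, one of the following holds.

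- **(a)** The kernel vanishes outside $[a',b']$, and $h\ge c_2$ on $[a+a',b+b']$. We put $\kappa=\delta$.
- **(b)** The kernel is regular and $h\ge c_2$ on $[-R,R]$. Here $R$ is a constant, specified in the proof of Proposition 3.1, that depends only on $a$, $b$ and the constants in (H2) and (3.1). We put $\kappa=\delta$.
- **(c)** Condition (3.1) holds with $\eta<\delta$, and $h(x)\ge c_2\langle x\rangle^{-\gamma}$ on $\mathbb R$ for some $\gamma>1$. We put $\kappa=\delta+\gamma(\delta-\eta)/(2\beta)$.

Every nonzero compactly supported piecewise polynomial kernel satisfies (H2). Indeed, if $\delta-1$ is the lowest order of a derivative with a jump, then $\mathcal Fg(\omega)=\omega^{-\delta}P(\omega)+O(|\omega|^{-\delta-1})$ with $P$ a nonzero finite sum of exponentials $e^{-\mathrm i\omega x_k}$. The function $P$ is bounded, and the mean of $|P|^2$ on every long interval is bounded below. Hence $|P|$ is bounded below on a fixed fraction of such an interval.

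The Laplace kernel and the gamma kernels with shape $\delta>1/2$ are regular. For them, (H3)(b) holds for every positive continuous $h$. Finally, (3.1) holds with $\eta=0$ as soon as $\int\langle x\rangle^\beta|g(x)|dx<\infty$.

Assumptions (H2) and (H3) enter the upper bounds only through the next inequality.

**Proposition 3.1.** *Let $g$ belong to $\mathbb L^1(\mathbb R)$ or $\mathbb L^2(\mathbb R)$. Under* (H2) *and* (H3)*, there exists $C_0>0$ such that*

$$\|u\|_{(-\kappa)}\le C_0\|u\star g\|_h\qquad\text{for all }u\in\mathbb L^2([a,b]). \tag{3.2}$$

For $\sigma\ge1/2$, the rates that will appear are

$$\varphi_n(\sigma)=\begin{cases}n^{-2s/(2s+2\sigma+1)}&\text{if }s>(2\sigma+1)(1/p-1/2)\quad\text{(dense zone)},\\[2pt](\ln n/n)^{s_*/(s_*+\sigma)}(\ln n)^{(1-p/r)_+}&\text{if }s=(2\sigma+1)(1/p-1/2)\quad\text{(critical zone)},\\[2pt](\ln n/n)^{s_*/(s_*+\sigma)}&\text{if }s<(2\sigma+1)(1/p-1/2)\quad\text{(sparse zone)}.\end{cases}$$

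They are those of Johnstone and Paul (2014) for a sequence model with degree of ill-posedness $\sigma$.

### 3.2. When the design density is unknown

At each level $j\le J$ we proceed in three steps.

1. *Candidates.* Put $z_1=0$. For $2\le t\le T$, put $z_t=\sum_{k\in\Lambda_j}\hat\theta_{j,k,t}\psi_{j,k}$, where $\hat\theta_{j,k,t}$ is the point of $I_{1,t}(\psi_{j,k})$ closest to $0$.

2. *Selection.* Let $\mathcal V$ be the set of the vectors $(z_t-z_{t'})/\|z_t-z_{t'}\|$ with $t<t'$ and $z_t\ne z_{t'}$. With the convention $\max\emptyset=0$, put
$$d(t)=\max_{v\in\mathcal V}\operatorname{dist}\big(\langle z_t,v\rangle,I_{2,T}(v)\big),\qquad w=\max_{v\in\mathcal V}|I_{2,T}(v)|.$$
Let $\hat t$ be the smallest minimizer of $d$ on $\{1,\dots,T\}$.

3. *Thresholding of the level.* Put $\hat f_j=z_{\hat t}\,\mathbf 1_{\{\|z_{\hat t}\|>2w\}}$.

The estimator is

$$\hat f=\sum_{j=0}^J\hat f_j. \tag{3.3}$$

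Step 1 is a soft thresholding with data-driven thresholds. Step 2 is a minimum distance selection in the manner of Devroye and Lugosi (2001). The estimator depends on $g$, $A$ and the basis, but not on $h,\delta,\kappa,m,s,p,r$ or $M$.

**Theorem 3.1.** *Let $g\in\mathbb L^2(\mathbb R)$ and suppose that* (H1)–(H3) *hold with $\kappa<N$. Let $m\ge0$ be an integer, $p,r\in[1,\infty]$ and $(1/p-1/2)_+<s<N-m$. Then there exists $C>0$ such that, for $n$ large enough,*

$$\sup_{f\in\mathcal B}\mathbb E\Big(\int_a^b\big(\hat f^{(m)}(x)-f^{(m)}(x)\big)^2dx\Big)\le C\varphi_n(m+\kappa).$$

*The conclusion remains true if* (H2) *and* (H3) *are replaced by* (3.2) *for some $\kappa\in[1/2,N)$. The constant $C$ depends on $g$, $h$ and the noise only through $\|g\|_{\mathbb L^2}$, $\kappa$, $C_0$ and $A$.*

The range of $(s,p)$ in (1.2) lies inside the dense zone for $\sigma=m+\delta$. There, in cases (a) and (b), Theorem 3.1 gives $n^{-2s/(2s+2m+2\delta+1)}$. For the boxcar kernel, for instance, the dense rate is $n^{-2s/(2s+2m+3)}$ whatever the width.

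### 3.3. When the design density is known

Knowing $h$ allows us to dispense with $g\in\mathbb L^2(\mathbb R)$. Let $g\in\mathbb L^1(\mathbb R)$. By (2.3), (3.2) and the Riesz theorem, for each $v\in W_j$ there is a function $U_v$ of minimal norm $\|U_v\|_h$ such that

$$\int U_v\,(u\star g)\,h=\langle u,v\rangle\quad\text{for all bounded }u,\qquad\|U_v\|_h\le C2^{j\kappa}\|v\|. \tag{3.4}$$

**Proposition 3.2.** *Let $h$ be known and $g\in\mathbb L^1(\mathbb R)$. In the construction of $\hat f$, replace* (2.4) *by*

$$\ell_B(v)=\frac1{|B|}\sum_{i\in B}U_v(X_i)Y_i,\qquad w_B(v)^2=\frac{A(1+\|g\|_{\mathbb L^1}^2)\|U_v\|_h^2}{|B|}.$$

*Under the remaining assumptions of Theorem 3.1, its risk bound holds uniformly over the $f\in\mathcal B$ with $\sup f^2\le A$.*

We turn to lower bounds. For $\delta>1/2$ and $\nu>0$, define a real kernel $g_\nu\in\mathbb L^2(\mathbb R)$ by

$$\mathcal Fg_\nu(\omega)=\langle\omega\rangle^{-\delta}e^{-\mathrm i\Phi(\omega)},\qquad\Phi(\omega)=\int_0^\omega\langle y\rangle^\nu dy. \tag{3.5}$$

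This kernel is dispersive: it moves the frequency $\omega$ to a distance of about $|\omega|^\nu$.

**Theorem 3.2.** *Let $\xi_1\sim\mathcal N(0,A)$ be independent of $X_1$, and let $\delta>1/2$. Consider either of the following situations.*

*(i) The density $h$ is bounded and $|\mathcal Fg(\omega)|\le C_3\langle\omega\rangle^{-\delta}$. Put $\kappa=\delta$.*

*(ii) We have $g=g_\nu$ and $h(x)\le C_3\langle x\rangle^{-\gamma}$ for some $\gamma>0$. Put $\kappa=\delta+\gamma\nu/2$.*

*Then, for all $m\ge0$, $p,r\in[1,\infty]$ and $s>(1/p-1/2)_+$, there exists $c>0$ such that, for $n$ large enough,*

$$\inf_{\hat u}\sup_{f\in\mathcal B}\mathbb E\|\hat u-f^{(m)}\|^2\ge c\,\varphi_n(m+\kappa).$$

*The infimum is over all estimators, including those that use $h$.*

Part (i) shows that Theorem 3.1 is exact in case (b) when $h$ is bounded. It is also exact in case (a) when, in addition, $|\mathcal Fg|\le C_3\langle\cdot\rangle^{-\delta}$, as for piecewise polynomial kernels.

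For case (c), take $\nu=(\delta-\eta)/\beta$ and $h\asymp\langle\cdot\rangle^{-\gamma}$. Since $|(\mathcal Fg_\nu)^{(l)}|\le C\langle\cdot\rangle^{-\delta+l\nu}$, the kernel $g_\nu$ satisfies (H2) and (3.1), and the two values of $\kappa$ coincide. So the rate in case (c) is exact for this kernel. It need not be exact for every kernel satisfying (3.1).

**Remark 3.1.** If $\delta>1$ and $\nu\le\delta$, then $g_\nu$ is integrable. To see this, apply Carlson's inequality $\|u\|_{\mathbb L^1}^2\le C\|\mathcal Fu\|_{\mathbb L^2}\|(\mathcal Fu)'\|_{\mathbb L^2}$ to a smooth dyadic decomposition of $\mathcal Fg_\nu$. The $j$-th piece of $g_\nu$ has $\mathbb L^1$ norm $O(2^{j(1/2-\delta+\nu/2)})$, which is summable.

Thus $g_\nu$ meets the kernel assumptions of Chesneau and Kachour (2014). For $p\ge2$, the functions used to prove Theorem 3.2 are uniformly small and vanish near $a$ and $b$, so they also meet the assumptions made there on $f$. Yet (1.2) is unattainable under the Cauchy design. Under a Gaussian design $\gamma$ is arbitrary, so no polynomial rate is attainable.

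**Conclusion.** In the situations where Theorems 3.1 and 3.2 match, the minimax rate is attained adaptively with two moments on the noise and without knowledge of $h$. Zeros of $\mathcal Fg$ do not affect it. The tails of the design can affect it, but under (H2) they do not when the kernel is compactly supported or regular.

## 4. Proofs

Below, $C$ and $c$ are positive constants, not necessarily the same at each occurrence. They are independent of $n$, $j$, $k$, $t$ and of the functions $f$, $u$, $v$.

**Proof of Proposition 3.1.** Let $u\in\mathbb L^2([a,b])$ and $F=u\star g$. We first show that, for $\tau\ge\delta$,

$$\|u\|_{(-\tau)}\le C\|F\|_{(\delta-\tau)}. \tag{4.1}$$

Choose a nonzero $\varrho\in\mathcal C_c^\infty$ with $\mathcal F\varrho\ge0$, and let $S=\varrho\cdot\mathcal F^{-1}(\langle\cdot\rangle^{-\tau})$. This distribution has compact support. By Peetre's inequality,

$$\mathcal FS=(2\pi)^{-1}\mathcal F\varrho\star\langle\cdot\rangle^{-\tau}\asymp\langle\cdot\rangle^{-\tau}.$$

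So $u\star S$ is square integrable and supported in a fixed interval. The Logvinenko–Sereda theorem (A1), applied to $u\star S$, and (H2) give

$$\|u\|_{(-\tau)}^2\le C\int_E|\mathcal Fu|^2\langle\omega\rangle^{-2\tau}d\omega\le C\int_{\mathbb R}|\mathcal Fu\,\mathcal Fg|^2\langle\omega\rangle^{2\delta-2\tau}d\omega,$$

which is (4.1).

Next, suppose (3.1) and put $F_\beta=(1+\mathrm ix)^\beta F$. Then $\mathcal FF_\beta=(1-\partial_\omega)^\beta(\mathcal Fu\,\mathcal Fg)$. By Leibniz's formula and (A2),

$$\|F_\beta\|_{(\eta-\tau)}\le C\sum_{l=0}^\beta\|x^lu\|_{(-\tau)}\le C\|u\|_{(-\tau)}. \tag{4.2}$$

*Case (a).* The function $F$ is supported in $[a+a',b+b']$, so $\|F\|_{(0)}\le c_2^{-1/2}\|F\|_h$. We conclude by (4.1) with $\tau=\delta$.

*Case (b).* Let $C'$ and $C''$ be the constants in (4.1) and (4.2) for $\tau=\delta=\eta$. Splitting $F$ at $|x|=R$, we get

$$\|u\|_{(-\delta)}\le C'\big(c_2^{-1/2}\|F\|_h+R^{-\beta}\|F_\beta\|_{(0)}\big)\le C'c_2^{-1/2}\|F\|_h+C'C''R^{-\beta}\|u\|_{(-\delta)}.$$

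With $R=(2C'C'')^{1/\beta}$, the last term is absorbed by the left-hand side.

*Case (c).* Put $\alpha=2\beta/(2\beta+\gamma)$. The definition of $\kappa$ gives

$$\delta-\kappa=(1-\alpha)(\eta-\kappa),\qquad\alpha\gamma/2=(1-\alpha)\beta. \tag{4.3}$$

Let $(\chi_k)_{k\in\mathbb Z}$ be the partition of unity of (A3). The lower bound on $h$ gives

$$\|\chi_kF\|_{(0)}\le C\langle k\rangle^{\gamma/2}\|\chi_kF\|_h.$$

Near the support of $\chi_k$, the function $(1+\mathrm ix)^{-\beta}$ and each of its derivatives are $O(\langle k\rangle^{-\beta})$. So (A2) gives

$$\|\chi_kF\|_{(\eta-\kappa)}\le C\langle k\rangle^{-\beta}\|\chi_kF_\beta\|_{(\eta-\kappa)}.$$

By Hölder's inequality in the frequency variable and (4.3),

$$\|\chi_kF\|_{(\delta-\kappa)}\le\|\chi_kF\|_{(0)}^{\alpha}\|\chi_kF\|_{(\eta-\kappa)}^{1-\alpha}\le C\|\chi_kF\|_h^{\alpha}\|\chi_kF_\beta\|_{(\eta-\kappa)}^{1-\alpha}.$$

We square, sum over $k$, and use Hölder's inequality and (A3). Together with (4.1) and (4.2) for $\tau=\kappa$, this yields

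$$\|u\|_{(-\kappa)}\le C\|F\|_{(\delta-\kappa)}\le C\|F\|_h^\alpha\|F_\beta\|_{(\eta-\kappa)}^{1-\alpha}\le C\|F\|_h^\alpha\|u\|_{(-\kappa)}^{1-\alpha}.$$

Since $\|u\|_{(-\kappa)}$ is finite, (3.2) follows. $\square$

The next three lemmas assume $g\in\mathbb L^2(\mathbb R)$, (H1), (3.2) with $0<\kappa<N$, and $\|f\|^2\le A$. We write $e_j^2=2^{2j\kappa}/n$.

**Lemma 4.1.** *For every unit vector $v\in W_j$ and every block $B$,*

$$\mathbb P\big(|\ell_B(v)-\langle f,v\rangle|>10w_B(v)\big)\le\frac1{100},\qquad\mathbb E\big(\ell_B(v)-\langle f,v\rangle\big)^2\le\mathbb Ew_B(v)^2\le C\frac{2^{2j\kappa}}{|B|}. \tag{4.4}$$

**Proof.** Put $y=G_Bv$ and $Q=\langle v,y\rangle$. Since $v=y+\sum_{i\in B}\langle y,q_{X_i}\rangle q_{X_i}$, we have

$$Q=\|y\|^2+\sum_{i\in B}\langle y,q_{X_i}\rangle^2,\qquad\ell_B(v)-\langle f,v\rangle=-\langle f,y\rangle+\sum_{i\in B}\xi_i\langle y,q_{X_i}\rangle.$$

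Conditionally on the design, the second moment of the error is therefore at most $AQ=w_B(v)^2$. This proves the first two inequalities.

For any real numbers $b_i$, the Cauchy–Schwarz inequality gives

$$Q=\Big\langle v-\sum_{i\in B}b_iq_{X_i},y\Big\rangle+\sum_{i\in B}b_i\langle q_{X_i},y\rangle\le\Big(\Big\|v-\sum_{i\in B}b_iq_{X_i}\Big\|^2+\sum_{i\in B}b_i^2\Big)^{1/2}Q^{1/2}. \tag{4.5}$$

By (2.3) and (3.2), $|\langle u,v\rangle|\le C2^{j\kappa}\|u\star g\|_h$ for all $u\in\mathbb L^2([a,b])$. The Riesz theorem provides $U$ with $\|U\|_h\le C2^{j\kappa}$ and $\langle u,v\rangle=\mathbb E(U(X_1)\langle u,q_{X_1}\rangle)$ for all $u$. In other words, $\mathbb E(U(X_1)q_{X_1})=v$.

Take $b_i=U(X_i)/|B|$ in (4.5). By independence and $\|q_x\|\le\|g\|_{\mathbb L^2}$, we obtain $\mathbb EQ\le(\|g\|_{\mathbb L^2}^2+1)\|U\|_h^2/|B|$. $\square$

**Lemma 4.2.** *Let $2\le t\le T$, let $I$ stand for $I_{1,t}$ or $I_{2,t}$, and let $\mathcal V$ be a deterministic set of at most $2^t$ unit vectors of $W_j$. Then*

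$$\mathbb E\max_{v\in\mathcal V}|I(v)|^2\le Cte_j^2,\qquad\mathbb E\max_{v\in\mathcal V}\operatorname{dist}\big(\langle f,v\rangle,I(v)\big)^2\le C2^{-t}e_j^2.$$

**Proof.** Put $Z_B(v)=|\ell_B(v)-\langle f,v\rangle|+10w_B(v)$ and $\Xi=\max_{v\in\mathcal V}\operatorname{med}_BZ_B(v)$. Both endpoints of each $I(v)$ lie within $\Xi$ of $\langle f,v\rangle$. The blocks have size at least $cn/t$, so (4.4) gives $\mathbb EZ_B(v)^2\le\zeta^2$ with $\zeta^2=Cte_j^2$.

A median exceeds a level only if $t+1$ of the $2t+1$ independent blocks do. Since $\binom{2t+1}{t+1}\le4^t$, Markov's inequality gives

$$\mathbb P(\Xi>x\zeta)\le2^t4^tx^{-2(t+1)}\le(8/x^2)^3\qquad\text{for }x^2\ge8.$$

Hence $\mathbb E\Xi^4\le C\zeta^4$. As $|I(v)|\le2\Xi$, the first bound follows.

Let $\Omega$ be the event that $\langle f,v\rangle\notin I(v)$ for some $v\in\mathcal V$. For such a $v$, at least $t+1$ blocks satisfy $|\ell_B(v)-\langle f,v\rangle|>10w_B(v)$. Therefore $\mathbb P(\Omega)\le2^t4^t100^{-t-1}\le9^{-t}$. The second expectation is at most

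$$\mathbb E(\Xi^2\mathbf 1_\Omega)\le C\zeta^23^{-t}\le C2^{-t}e_j^2.\qquad\square$$

**Lemma 4.3.** *Write $\theta_{j,k}=\langle f,\psi_{j,k}\rangle$, and put $R_{j,1}=\|f_j\|^2$ and*

$$R_{j,t}=\sum_{k\in\Lambda_j}\min(\theta_{j,k}^2,te_j^2)+2^{j-t}e_j^2,\qquad2\le t\le T.$$

*Then, for $j\le J$,*

$$\mathbb E\|\hat f_j-f_j\|^2\le C\Big(\min_{1\le t\le T}R_{j,t}+\min(\|f_j\|^2,Te_j^2)+2^{-T}e_j^2\Big).$$

**Proof.** The projection on an interval $I$ is $1$-Lipschitz and takes its values in $I$. Hence, for $I=I_{1,t}(\psi_{j,k})$,

$$|\hat\theta_{j,k,t}-\theta_{j,k}|\le\min(|\theta_{j,k}|,|I|)+\operatorname{dist}(\theta_{j,k},I).$$

Lemma 4.2, applied to single vectors, gives $\mathbb E\|z_t-f_j\|^2\le CR_{j,t}$ for $t\ge2$. This is trivially true for $t=1$.

Put $\rho=\min_t\|z_t-f_j\|$ and $e=\max_{v\in\mathcal V}\operatorname{dist}(\langle f,v\rangle,I_{2,T}(v))$. As $\langle f,v\rangle=\langle f_j,v\rangle$ on $W_j$, we have $d(t)\le\|z_t-f_j\|+e$. Using the vector of $\mathcal V$ parallel to $z_{\hat t}-z_t$, when this difference is not zero, we find for every $t$

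$$\|z_{\hat t}-z_t\|\le d(\hat t)+d(t)+w\le2\|z_t-f_j\|+2e+w.$$

Taking first the best $t$ and then $t=1$, we obtain

$$\|z_{\hat t}-f_j\|\le3\rho+2e+w,\qquad\|z_{\hat t}\|\le2\|f_j\|+2e+w. \tag{4.6}$$

If $\|z_{\hat t}\|>2w$, the second inequality gives $w\le2\min(\|f_j\|,w)+2e$, which we insert in the first. If $\|z_{\hat t}\|\le2w$, the error equals $\|f_j\|$, and the first inequality gives $\|f_j\|\le3\rho+2e+3w$. In both cases,

$$\|\hat f_j-f_j\|\le3\rho+4e+3\min(\|f_j\|,w).$$

The set $\mathcal V$ depends only on the first part of the sample and has at most $T(T-1)/2\le2^T$ elements. Conditionally on that part, Lemma 4.2 gives $\mathbb Ew^2\le CTe_j^2$ and $\mathbb Ee^2\le C2^{-T}e_j^2$. We conclude by squaring and taking expectations. $\square$

**Proof of Theorem 3.1.** By Proposition 3.1, we may assume (3.2) with $\kappa\in[1/2,N)$. Put

$$\sigma=m+\kappa<2N,\qquad\varepsilon_j^2=2^{2j\sigma}/n,\qquad\vartheta_j=2^{jm}\theta_j(f).$$

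If $p>2$, Hölder's inequality and (2.1) allow us to replace $(p,r)$ by $(2,\infty)$, which does not change the rate. So let $p\le2$. By (2.1),

$$\|\vartheta_j\|_{\ell^2}\le\|\vartheta_j\|_{\ell^p}=M_j2^{-js_*},\qquad\|(M_j)\|_{\ell^r}\le C.$$

Let $\Delta=p\big(s-(2\sigma+1)(1/p-1/2)\big)=ps_*-(2-p)\sigma$. Its sign determines the zone. From $\min(x^2,y^2)\le|x|^p|y|^{2-p}$ we get, for $t\ge2$,

$$2^{2jm}R_{j,t}\le(t/n)^{1-p/2}M_j^p2^{-j\Delta}+2^{j-t}\varepsilon_j^2. \tag{4.7}$$

Put $Q_j=2^{2jm}\min_tR_{j,t}$. Since $T\ge(2\sigma+1)J$, we have $\sum_{j\le J}2^{j-T}\varepsilon_j^2\le C/n$. So (2.2) and Lemma 4.3 give

$$\mathbb E\|\hat f^{(m)}-f^{(m)}\|^2\le C\sum_{j\le J}Q_j+C\Big(\sum_{j\le J}\min(2^{-2js_*},T\varepsilon_j^2)+2^{-2Js_*}+\frac1n\Big). \tag{4.8}$$

Choose integers $j_0$ and $j_1$ with

$$2^{j_0}\asymp n^{1/(2s+2\sigma+1)},\qquad2^{j_1}\asymp(n/\ln n)^{1/(2s_*+2\sigma)}. \tag{4.9}$$

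Both are at most $J$ for large $n$. Put $\lambda_n=(\ln n/n)^{s_*/(s_*+\sigma)}$, so that $\lambda_n\asymp2^{-2j_1s_*}\asymp T\varepsilon_{j_1}^2$. Splitting the sum at $j_1$ and using $\sigma\ge1/2$, we see that the bracket in (4.8) is at most $C\lambda_n$.

Moreover $\lambda_n\le C\varphi_n(\sigma)$ in all three zones. In the dense zone this holds because $\Delta>0$ is equivalent to $s_*/(s_*+\sigma)>2s/(2s+2\sigma+1)$. It remains to bound $\sum Q_j$.

*Dense zone.* For $j\le j_0$, the choice $t=2$ gives $Q_j\le C2^j\varepsilon_j^2$. For $j_0<j\le J$, we use (4.7) with $t=2+\lceil(2\sigma+2)(j-j_0)\rceil\le T$, a level-dependent choice in the spirit of Delyon and Juditsky (1996). Since $n^{-(1-p/2)}2^{-j_0\Delta}\asymp2^{j_0}\varepsilon_{j_0}^2\asymp\varphi_n(\sigma)$, we obtain

$$\sum_{j\le J}Q_j\le C\varphi_n(\sigma)\Big(1+\sum_{l\ge1}\big(l2^{-l\Delta}+2^{-l}\big)\Big)\le C\varphi_n(\sigma).$$

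*Sparse and critical zones.* We take $t=T$ for $j\le j_1$ and $t=1$ for $j>j_1$. This gives

$$\sum_{j\le J}Q_j\le C(\ln n/n)^{1-p/2}\sum_{j\le j_1}M_j^p2^{-j\Delta}+C\lambda_n.$$

By (4.9), $(\ln n/n)^{1-p/2}2^{-j_1\Delta}\asymp\lambda_n$. If $\Delta<0$, the sum on the right is at most $C2^{-j_1\Delta}$. If $\Delta=0$, it is at most $C(\ln n)^{(1-p/r)_+}$ by Hölder's inequality. In both cases $\sum Q_j\le C\varphi_n(\sigma)$. $\square$

**Proof of Proposition 3.2.** By (3.4) and (H1), $\ell_B(v)$ is unbiased for $\langle f,v\rangle$. Since $\mathbb E(Y_1^2|X_1)\le A(1+\|g\|_{\mathbb L^1}^2)$, its variance is at most $w_B(v)^2$. Chebyshev's inequality and (3.4) then give (4.4). The proofs of Lemma 4.2, Lemma 4.3 and Theorem 3.1 use the block statistics only through (4.4) and their independence, so they apply unchanged. $\square$

**Proof of Theorem 3.2.** Put $\sigma=m+\kappa$. Let $\psi^\circ$ be a Daubechies wavelet on $\mathbb R$ of sufficiently high order, and $\psi^\circ_{j,k}=2^{j/2}\psi^\circ(2^j\cdot-k)$. For large $j$, at least $c2^j$ of these functions are supported in a closed subinterval of $(a,b)$, and we use only those.

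Thanks to the vanishing moments, $\psi^\circ_{j,k}$ has an $m$-fold primitive $\Psi_{j,k}$ supported in the same subinterval. For each of the finitely many $\tau\ge0$ used below,

$$\|\Psi_{j,k}\|_{(-\tau)}^2\le\int|\mathcal F\psi^\circ_{j,k}(\omega)|^2|\omega|^{-2m-2\tau}d\omega\le C2^{-2j(m+\tau)}. \tag{4.10}$$

*Step 1: the size of one perturbation.* We claim that

$$\|\Psi_{j,k}\star g\|_h\le C2^{-j\sigma}. \tag{4.11}$$

In situation (i), this is (4.10) with $\tau=\delta$.

In situation (ii), put $u=\Psi_{j,k}$, $F=u\star g_\nu$ and $d=\lceil\gamma/2\rceil$. We have

$$F(x)=\frac1{2\pi}\int e^{\mathrm ix\omega}\mathcal Fu(\omega)\langle\omega\rangle^{-\delta}e^{-\mathrm i\Phi(\omega)}d\omega,\qquad e^{-\mathrm i\Phi}=\mathrm i\langle\omega\rangle^{-\nu}\partial_\omega e^{-\mathrm i\Phi}.$$

We integrate by parts $d$ times. The derivatives of $\mathcal Fu$ are bounded and square integrable, so the integrals converge and the boundary terms vanish. This gives

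$$F(x)=\sum_{l+l'\le d}x^l\int e^{\mathrm ix\omega}b_{l,l'}(\omega)(\mathcal Fu)^{(l')}(\omega)\,d\omega,\qquad|b_{l,l'}(\omega)|\le C\langle\omega\rangle^{-\delta-d\nu}.$$

By Plancherel's theorem and (A2), $\|\langle x\rangle^{-d}F\|_{(0)}\le C\|u\|_{(-\delta-d\nu)}$. Also $\|F\|_{(0)}=\|u\|_{(-\delta)}$. Hölder's inequality and (4.10) now yield

$$\|F\|_h\le C\|F\|_{(0)}^{1-\gamma/(2d)}\|\langle x\rangle^{-d}F\|_{(0)}^{\gamma/(2d)}\le C2^{-j(m+\delta+\gamma\nu/2)},$$

which is (4.11).

*Step 2: a Bayes risk.* At each level $j$ of a finite set $\mathcal J$, take $K_j$ disjoint groups of $D_j\ge16$ indices, with $K_jD_j\le c2^j$. Draw one index uniformly in each group, independently across groups. Let $f$ be the sum of $\rho_j\Psi_{j,k}$ over the drawn indices, where

$$\rho_j=c_02^{j\sigma}\sqrt{\ln D_j/n}$$

and $c_0>0$ is small.

Fix a group and condition on the draws in all the others. By (4.11), each of the $D_j$ resulting laws has Kullback divergence at most

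$$\frac{n\rho_j^2}{2A}\|\Psi_{j,k}\star g\|_h^2\le\frac14\ln D_j$$

from the law in which this group is left empty. By Fano's inequality (A4), the drawn index is misidentified with probability at least $1/2$.

The possible coefficient vectors of $f^{(m)}$ in this group are at mutual distance $\sqrt2\rho_j$. So every estimator has an average squared error of at least $\rho_j^2/4$ on these coefficients. By Bessel's inequality, the Bayes risk is at least

$$\frac14\sum_{j\in\mathcal J}K_j\rho_j^2. \tag{4.12}$$

By the wavelet characterization of $B^s_{p,r}(\mathbb R)$, we have $\|f^{(m)}\|_{B^s_{p,r}}\le M$ for small $c_0$, provided that

$$\Big\|\big(2^{j(s+1/2-1/p)}K_j^{1/p}\rho_j\big)_{j\in\mathcal J}\Big\|_{\ell^r}\le Cc_0. \tag{4.13}$$

In the choices below, $\|f\|^2\le C\|f^{(m)}\|^2=C\sum K_j\rho_j^2$ tends to $0$. Hence $f\in\mathcal B$ for large $n$.

*Step 3: the choice of the levels.* Let $j_0$, $j_1$ and $\lambda_n$ be as in the proof of Theorem 3.1.

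In the dense zone, take $\mathcal J=\{j_0\}$, $D_{j_0}=16$ and $K_{j_0}\asymp2^{j_0}$. Then (4.13) holds, and (4.12) is of order $2^{j_0(2\sigma+1)}/n\asymp\varphi_n(\sigma)$.

In the sparse zone, and in the critical zone with $r\le p$, take $\mathcal J=\{j_1\}$, $K_{j_1}=1$ and $D_{j_1}\asymp2^{j_1}$. Then $2^{j_1s_*}\rho_{j_1}\asymp c_0$. So (4.13) holds, and (4.12) is of order $\lambda_n=\varphi_n(\sigma)$.

In the critical zone with $r>p$, we have $p(s_*+\sigma)=2\sigma$. Put $\epsilon=1/(16\sigma+4)$, let $\mathcal J$ be the set of integers in $[(1-2\epsilon)j_1,(1-\epsilon)j_1]$, and take

$$D_j=\lfloor2^{j_1/8}\rfloor,\qquad K_j=\big\lfloor(\ln n)^{-p/r}2^{2\sigma(j_1-j)}\big\rfloor.$$

For large $n$ we have $1\le K_j\le2^{j_1/4}$ and $j\ge j_1/2$, so the groups fit in their levels. Moreover

$$2^{js_*}K_j^{1/p}\rho_j\le Cc_0(\ln n)^{-1/r},\qquad K_j\rho_j^2\asymp(\ln n)^{-p/r}\lambda_n.$$

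Since $\operatorname{Card}\mathcal J\asymp\ln n$, condition (4.13) holds, and (4.12) is of order $(\ln n)^{1-p/r}\lambda_n=\varphi_n(\sigma)$. $\square$

## Appendix

We state the classical results used above.

**(A1)** (Logvinenko–Sereda theorem; see Kovrijkine (2001).) Let $E$ be thick with constants $L$ and $\epsilon_0$, and let $I$ be a bounded interval. There exists $C$, depending only on $L$, $\epsilon_0$ and $|I|$, such that

$$\int_{\mathbb R}|\mathcal Fu|^2\le C\int_E|\mathcal Fu|^2$$

for every $u\in\mathbb L^2(\mathbb R)$ supported in $I$.

**(A2)** For $\tau\in\mathbb R$, multiplication by $\chi\in\mathcal C_c^\infty$ is bounded on $H^\tau(\mathbb R)$. Its norm is at most $C\max_{l\le|\tau|+1}\sup|\chi^{(l)}|$. In particular, $\|x^lu\|_{(\tau)}\le C\|u\|_{(\tau)}$ for $u$ supported in $[a,b]$.

**(A3)** (Localization principle; Triebel (1992, Section 2.4.7).) Let $\chi\in\mathcal C_c^\infty$ be such that the functions $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z$, sum to $1$. Then $\|F\|_{(\tau)}^2\asymp\sum_k\|\chi_kF\|_{(\tau)}^2$ for every $\tau\in\mathbb R$.

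**(A4)** (Fano's inequality; see Cover and Thomas (2006).) Let $P_0,\dots,P_D$ be probability measures with $\mathrm{KL}(P_k,P_0)\le K$ for $1\le k\le D$. Every test between $P_1,\dots,P_D$ has average error probability at least $1-(K+\ln2)/\ln D$.
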